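# Pursuit of Global AC Optimal Power Flow Solutions: Minimax Error under Bounded Short-Circuit Impedance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how closely a feedback controller can follow the global solution of a time-varying, nonconvex AC optimal power flow (OPF) problem when it observes only voltage magnitudes at the regulated nodes. The feeder may have any size and topology, and its loads and line parameters are unknown. We assume a known bound on the impedance matrix relative to the total rating, a fixed margin from voltage collapse, convex inverter regions, and Lipschitz costs. Computation is not restricted. Let $\eta$ be the sum of the (positive) drift per step and the measurement error. The smallest error in cost and voltage violation that can be guaranteed at all late times is $\exp(-\Theta(\sqrt{\ln(1/\eta)}))$. The smallest time-averaged error is $\eta^{\Theta(1)}$. No constant depends on the number of nodes. The upper bounds are attained by reconstructing the whole voltage map from small probes. The lower bounds hold once the class of networks includes an explicit family of lightly loaded line feeders.

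**Index Terms.** Distribution systems, optimal power flow, feedback optimization, fundamental limits, analytic continuation.

## I. Introduction

The objective of this paper is to determine how well inverters can be steered to the solution of an AC OPF problem from voltage measurements, while the loads drift and are never observed.

Dall'Anese and Simonetto [1] posed this task for feeders of arbitrary topology. Their primal-dual controllers track the solution of a linearized and regularized OPF, with an error proportional to the measurement error plus the drift of that solution. The approach grew into the theory of feedback optimization [2], [3].

Guarantees for the nonconvex AC problem are more limited. With a fixed sensitivity matrix, the closed loop can be certified to reach an approximate stationary point [4]. With exact derivatives, a regular local solution can be tracked from a nearby initial point [5], [6]. Global optimality is known under conditions that exclude spurious local optima [7], [8], or when the time variation itself moves the iterates out of them [9]. Model-free schemes provide stationarity guarantees [10], [11]. To our knowledge, it has remained open whether the *global* solution can be pursued without load data when local optima compete, and at what accuracy.

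This paper answers both questions for feeders with a known bound on the short-circuit impedance and a margin from voltage collapse (Assumptions 1–4). Let $\eta$ be the drift per step plus the measurement error.

1. A probing controller keeps both the voltage violation and the excess cost over the global AC optimum below $C\exp(-c\sqrt{\ln(1/\eta)})$ at all times after its first epoch. With larger probes, its time-averaged error is at most $C\eta^{c}$. It needs no loads, no exact impedances, no convexity of the cost and no constraint qualification, and the optimizer may jump. It does solve a nonconvex surrogate problem in every epoch, so this is a result about information rather than computation.
2. The first rate is optimal up to the constants, provided the drift is positive and the class includes the line feeders of Section IV. These have one inverter and a quadratic cost. Hence no power law in $\eta$ bounds the error at all times, uniformly in the network size.
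3. Without the impedance bound, the error need not vanish with $\eta$.

Prior efforts on probing include [12], which gives conditions for the local identifiability of loads from noiseless data on a known network. The data-based power flow model of [13] is exact for radial networks and uses a number of snapshots linear in the network size. The idea that data near one operating point determine the power flow manifold by analyticity appears in [14]. Lemma 1 below makes this principle quantitative, robust to errors, and independent of the network size. Its proof borrows the complexification of the power flow equations from holomorphic embedding [15], anisotropic polynomial approximation from parametric PDEs [16], and the stable extrapolation of analytic functions [17], [18].

Section II gives the model and the problem. Section III designs the controller, Section IV presents the worst-case feeders, and Section V concludes. Proofs are in the Appendix.

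## II. Preliminaries and System Model

### A. System model

*Notation.* The symbols $(\cdot)^*$, $(\cdot)^{\mathsf T}$ and $(\cdot)^{\mathsf H}$ denote conjugation, transposition and conjugate transposition, and $\mathrm j=\sqrt{-1}$. Quotients and powers of vectors are entrywise. The positive constants $C,c$ may change from line to line. They, and their numbered versions, depend only on the parameters $\kappa,\beta$ introduced below.

Consider a feeder with a slack bus and nodes $1,\dots,N$. Voltages are expressed relative to the no-load profile $\bar{\mathbf v}$, which is fixed and known; without shunts it is flat. If $\mathbf Y^k$ is the reduced admittance matrix at time $k\in\mathbb N$, let
$$\mathbf Z^k=\mathrm{diag}(\bar{\mathbf v})^{-1}(\mathbf Y^k)^{-1}\mathrm{diag}(\bar{\mathbf v}^*)^{-1}.$$
With inverter setpoints $\mathbf u\in\mathbb C^N$ and constant-power net loads $\mathbf w^k\in\mathbb C^N$, the exact AC equations are
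$$\mathbf v=\mathbf 1+\mathbf Z^k(\mathbf s/\mathbf v)^*,\qquad \mathbf s=\mathbf u-\mathbf w^k. \tag{1}$$

All setpoints lie in a compact convex set $\mathcal U$. There are known ratings $S_n>0$ with $|u_n|+|w_n^k|\le S_n$ on $\mathcal U$, and the power base is chosen so that $\sum_nS_n=1$. At time $k$, the setpoint must belong to $\mathcal Y^k=\prod_n\mathcal Y_n^k\subseteq\mathcal U$. Each $\mathcal Y^k_n\subset\mathbb C$ is nonempty, compact and convex, and equals $\{0\}$ at a node without an inverter.

*Assumption 1 (short-circuit impedance).* There is a known Hermitian matrix $\mathbf K$ with $K_{nn}\le\kappa$ for all $n$, such that $\mathbf Z^k=\mathbf R^k+\mathrm j\mathbf X^k$ with Hermitian $\mathbf R^k,\mathbf X^k\succeq0$ and $\mathbf R^k+\mathbf X^k\preceq\mathbf K$. □

Thus $1/\kappa$ is a lower bound on the short-circuit power at every node, divided by the total rating. The constant $\kappa$ need not be small. For a shunt-free network of resistive-inductive lines, a valid $\mathbf K$ can be formed from a spanning tree and upper bounds on the impedances of its lines (Appendix E).

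Put $\mathbf x=(\mathbf v,\mathbf v^*)$ and $\mathbf g=(\mathbf s,\mathbf s^*)$. Equation (1) and its conjugate, and their Jacobian, are
$$\mathbf x=\mathbf 1+\mathbf H(\mathbf g/\mathbf x),\qquad \mathbf J=\mathbf I+\mathbf H\,\mathrm{diag}(\mathbf g/\mathbf x^2),\qquad \mathbf H=\begin{bmatrix}\mathbf 0&\mathbf Z^k\\(\mathbf Z^k)^*&\mathbf 0\end{bmatrix}. \tag{2}$$

*Assumption 2 (margin from collapse).* At each time, the feeder operates on a solution of (1) that is continuous in $\mathbf u\in\mathcal U$ and satisfies $\|\mathbf v-\mathbf 1\|_\infty\le1/2$ and $\|\mathbf J^{-1}\|_\infty\le\beta$. □

A sufficient condition, of the type given in [19], [20], is
$$\max_m\sum_n|Z^k_{mn}|S_n\le 3/16. \tag{3}$$
Under (3), the right side of (1) is a $1/3$-contraction of the set $\|\mathbf v-\mathbf 1\|_\infty\le1/4$, and one can take $\beta=3/2$. Our upper bounds do not require (3).

### B. Problem setup

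Let $\mathcal M$ be the set of nodes where the voltage is measured and regulated, and let $\boldsymbol\rho^k(\mathbf u)=(|v_m|)_{m\in\mathcal M}$. The target problem is
$$(\mathrm{OPF}^k)\qquad \min_{\mathbf u\in\mathcal Y^k} f^k(\mathbf u,\boldsymbol\rho^k(\mathbf u))\quad\text{s.t.}\quad V_m^{\min}\le\rho_m^k(\mathbf u)\le V_m^{\max},\quad m\in\mathcal M .$$
Its global optimal value is denoted by $f^k_{\rm opt}$.

*Assumption 3.* Each $(\mathrm{OPF}^k)$ is feasible, and on $\mathcal U\times\mathbb R^{\mathcal M}$,
$$|f^k(\mathbf u,\boldsymbol\rho)-f^k(\mathbf u',\boldsymbol\rho')|\le\|\mathbf u-\mathbf u'\|_1+\|\boldsymbol\rho-\boldsymbol\rho'\|_\infty .\qquad\square$$

*Assumption 4.* The quantities $\sup_{\mathcal U}\|\boldsymbol\rho^{k+1}-\boldsymbol\rho^k\|_\infty$ and $\sup|f^{k+1}-f^k|$, and the $\ell_1$ Hausdorff distance between $\mathcal Y^{k+1}$ and $\mathcal Y^k$, are at most $\sigma$. After $\mathbf u^k$ is applied, a reading $\mathbf y^k$ is received with $\|\mathbf y^k-\boldsymbol\rho^k(\mathbf u^k)\|_\infty\le e$. □

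Unlike the corresponding assumption in [1], this restricts the drift of the data and says nothing about the optimizers. Throughout, $\eta:=\sigma+e\in(0,1/2]$.

A *controller* is any deterministic rule that selects $\mathbf u^k\in\mathcal Y^k$ from the past readings, the costs and sets up to time $k$, and the data $\mathbf K$, $\{S_n\}$, $\mathcal M$, the limits, and $\kappa,\beta,\sigma,e$. Its error is
$$\varepsilon^k=\max_{m\in\mathcal M}\max\Big\{0,\ f^k(\mathbf u^k,\boldsymbol\rho^k(\mathbf u^k))-f^k_{\rm opt},\ \rho^k_m(\mathbf u^k)-V_m^{\max},\ V_m^{\min}-\rho_m^k(\mathbf u^k)\Big\}.$$
We seek the two minimax errors
$$\mathcal E_{\rm peak}=\inf\,\sup\,\limsup_{k\to\infty}\varepsilon^k,\qquad \mathcal E_{\rm avg}=\inf\,\sup\,\limsup_{k\to\infty}\frac1k\sum_{i<k}\varepsilon^i .$$
The infimum is over controllers. The supremum is over all instances, of any size, that satisfy Assumptions 1–4 with the given $\kappa,\beta,\sigma,e$.

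## III. Design of Feedback Controllers

### A. Leveraging small probes

A controller with a small error at all times can experiment only near the current optimum. Yet it must notice when a distant setpoint becomes better. The following formula makes this possible. The time index is omitted.

**Lemma 1.** *Let $\mathcal Y\subseteq\mathcal U$ be a product of nonempty compact convex sets. Let $\mathbf u^\circ\in\mathcal Y$ and $a\in(0,1/2]$, and let $d\ge1$ be an integer. There are probes $\mathbf p_1,\dots,\mathbf p_D\in\mathcal Y$ and real polynomials $\lambda_1,\dots,\lambda_D$ in $(\Re\mathbf u,\Im\mathbf u)$ with*
$$D\le C_1^d,\qquad |p_{i,n}-u_n^\circ|\le2aS_n,\qquad \max_{\mathbf u\in\mathcal Y}\sum_i|\lambda_i(\mathbf u)|\le(C_1/a)^d,$$
*such that, for all impedances and loads satisfying Assumptions 1–2,*
$$\max_{\mathbf u\in\mathcal Y}\Big\|\boldsymbol\rho(\mathbf u)-\sum_{i=1}^D\lambda_i(\mathbf u)\boldsymbol\rho(\mathbf p_i)\Big\|_\infty\le C_1\exp(-c_1d). \tag{4}$$
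*The probes and polynomials depend only on $\mathbf K,\{S_n\},\kappa,\beta,\mathcal Y,\mathbf u^\circ,a,d$.*

*Proof.* See Appendix A. □

The number of probes is thus polynomial in the reciprocal of the desired accuracy, however many inverters there are. Shrinking the probes does not increase their number. It only amplifies the errors in the readings.

### B. Feedback controllers pursuing global OPF solutions

Fix an amplitude $a\in(0,1/2]$, and set
$$T=\lceil\eta^{-1/2}\rceil,\qquad d=\Big\lfloor\frac{\ln(1/\eta)}{4\ln(C_1/a)}\Big\rfloor,\qquad \delta=C_0\big(\exp(-c_1d)+\eta^{1/4}\big), \tag{5}$$
where $C_0$ is fixed in Appendix B. If $d=0$, the controller applies arbitrary admissible setpoints. Otherwise it operates in epochs of $T$ steps. An epoch starts at a time $k_0$ with a base point $\mathbf u^\circ\in\mathcal Y^{k_0}$, which is arbitrary in the first epoch. Every command is replaced by an $\ell_1$-nearest point of the current set $\mathcal Y^k$ before it is applied.

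**[S1]** Command the probes given by Lemma 1 for $(\mathcal Y^{k_0},\mathbf u^\circ,a,d)$, one per step, and record the readings $\mathbf y_1,\dots,\mathbf y_D$. Command $\mathbf u^\circ$ for the rest of the epoch.

**[S2]** Form the surrogate $\hat{\boldsymbol\rho}(\mathbf u)=\sum_i\lambda_i(\mathbf u)\mathbf y_i$.

**[S3]** Compute a global minimizer $\mathbf u^+$ of
$$\min_{\mathbf u\in\mathcal Y^{k_0}}f^{k_0}(\mathbf u,\hat{\boldsymbol\rho}(\mathbf u))\quad\text{s.t.}\quad V_m^{\min}-\delta\le\hat\rho_m(\mathbf u)\le V_m^{\max}+\delta,\quad m\in\mathcal M. \tag{6}$$
Take a point of $\mathcal Y^{k_0+T}$ nearest to $\mathbf u^+$ as the next base point, and return to [S1].

**Theorem 1.** *Let Assumptions 1–4 hold. At most a fraction $\eta^{1/4}$ of each epoch is spent probing, and for all $k\ge T$,*
$$\varepsilon^k\le C\eta^{\,c/\ln(1/a)}+\begin{cases}Ca&\text{at probing times,}\\0&\text{otherwise.}\end{cases} \tag{7}$$
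*In particular:*

*(i) for $a=\exp(-\sqrt{\ln(1/\eta)})$, one has $\varepsilon^k\le C\exp(-c\sqrt{\ln(1/\eta)})$ for all $k\ge T$;*

*(ii) for $a=1/2$, the long-run average error is at most $C\eta^c$.*

*Proof.* See Appendix B. □

The two terms of (7) express a trade-off. Small probes disturb the feeder less, but extrapolation from them is less stable. Choice (i) balances these effects.

*Remark 1.* The controller can be run with the voltage limits tightened by the bound in (i). If the tightened problems are feasible, the original limits are then met at every $k\ge T$, including probing times. The cost is in that case compared with the optimum of the tightened problem. □

*Remark 2.* The scheme is centralized, it treats the feeder as being in steady state at each step, and we make no claim about the cost of solving (6). The constants produced by the proof are poor. Theorem 1 shows what the measurements permit, and it is not offered as a replacement for the elementary updates of [1]. □

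## IV. Worst-Case Examples

Fix $d\ge1$ and consider a resistive line feeder with $N=d+2$ nodes and slack voltage $1$. The resistance between the slack bus and node $n$ is $1/(7\pi_n)$, where
$$\pi_n=2-\frac{n-1}{d+1},\qquad n=1,\dots,N .$$
Node $N$ hosts the only inverter and the only meter, with limits $0.95$ and $1.05$. The inverter controls reactive power only:
$$\mathcal Y_N=\{0.4+\mathrm jQ:\ |Q|\le0.8\},\qquad f=\tfrac12(Q-\theta)^2 .$$
Take $\mathcal U=\mathcal Y$, $S_N=0.9$, and $S_n=0.1/(d+1)$ for $n<N$. Net loads may have either sign. Assumption 1 holds with $\mathbf K=\mathbf Z$ and $\kappa=1/7$, and (3) gives Assumption 2 with $\beta=3/2$.

Without loads, (1) reduces to $|v_N|^2-v_N=u_N/7$. The measured magnitude $\rho_0$ therefore satisfies
$$\rho_0(Q)^2=\frac12+\frac P7+\sqrt{\frac14+\frac P7-\frac{Q^2}{49}},\qquad P=0.4. \tag{8}$$
This function decreases strictly in $|Q|$, and $\rho_0=1.05$ at $|Q|=Q_0\approx0.69$. For small $\theta$, the OPF has two local optima, $\pm Q_0$. The proof of the next theorem constructs loads that change which of them is better, while leaving the readings near $+Q_0$ unchanged.

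**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every $d\ge1$ there is $\theta\in(0,0.1]$ such that, on the feeder above, for all $\sigma>0$ and $e\ge0$ with $\eta\le1/2$, every controller incurs*
$$\limsup_{k\to\infty}\varepsilon^k\ge c\min\{c^d,\eta^{1/d}\} \tag{9}$$
*for some loads and readings satisfying Assumptions 1–4. For some such loads and readings, its long-run average error is at least $c\eta$. Both statements hold even if the controller knows $\mathbf Z$.*

*Proof.* See Appendix C. □

On this fixed feeder, the peak error can therefore decay no faster than $\eta^{1/(N-2)}$. Taking $d=\lceil\sqrt{\ln(1/\eta)}\rceil$ in (9), and using Theorem 1, gives the main conclusion.

**Corollary 1.** *Let $\kappa\ge1/7$, $\beta\ge3/2$, $\sigma>0$, and $\eta=\sigma+e\le1/2$. Then*
$$c\exp\big(-C\sqrt{\ln(1/\eta)}\big)\ \le\ \mathcal E_{\rm peak}\ \le\ C\exp\big(-c\sqrt{\ln(1/\eta)}\big),$$
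$$c\,\eta\ \le\ \mathcal E_{\rm avg}\ \le\ C\eta^{c}.$$

The number of nodes does not appear in these bounds. The dependence on $\kappa$, in contrast, cannot be removed.

**Proposition 1.** *For all $\sigma,e>0$ there is a radial feeder satisfying (3), with $\kappa$ depending on $\sigma$ and $e$, on which every controller has long-run average error at least $2^{-15}$ for some loads and readings satisfying Assumptions 1–4.*

*Proof.* See Appendix D. □

## V. Concluding Remarks

Under a bound on the short-circuit impedance and a margin from collapse, voltage magnitudes carry enough information to pursue the global AC OPF solution on feeders of any size and topology. In the worst case, the time-averaged error is polynomial in the drift and the measurement error. Requiring accuracy at every instant changes the rate to $\exp(-\Theta(\sqrt{\ln(1/\eta)}))$, because distant setpoints can then be assessed only by extrapolation. The sharp constants in the exponents, and the accuracy attainable with little computation per step, remain open.

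## Appendix

### A. Proof of Lemma 1

We first show that the voltages are holomorphic with respect to a weak seminorm of the injections. We then show that few directions are significant in this seminorm.

Assumption 1 and the Cauchy–Schwarz inequality give $|\mathbf p^{\mathsf H}\mathbf Z\mathbf q|\le(\mathbf p^{\mathsf H}\mathbf K\mathbf p)^{1/2}(\mathbf q^{\mathsf H}\mathbf K\mathbf q)^{1/2}$ for all $\mathbf p,\mathbf q$. Hence $\mathbf Z=\mathbf K^{1/2}\boldsymbol\Theta_0\mathbf K^{1/2}$ with $\|\boldsymbol\Theta_0\|_2\le1$. It follows that $\mathbf H=\mathbf B\boldsymbol\Theta\mathbf B^{\mathsf T}$, where
$$\mathbf B=\frac1{\sqrt\kappa}\begin{bmatrix}\mathbf K^{1/2}&\mathbf 0\\\mathbf 0&(\mathbf K^{1/2})^*\end{bmatrix},\qquad \boldsymbol\Theta=\kappa\begin{bmatrix}\mathbf 0&\boldsymbol\Theta_0\\\boldsymbol\Theta_0^*&\mathbf 0\end{bmatrix}.$$
The matrix $\mathbf B$ is known, its rows $\mathbf b_n^{\mathsf T}$ have norm at most $1$, and $\|\boldsymbol\Theta\|_2\le\kappa$. For $\mathbf g\in\mathbb C^{2N}$, define
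$$\mathbf F(\boldsymbol\zeta,\mathbf g)=\sum_{n=1}^{2N}\frac{g_n\mathbf b_n}{1+\mathbf b_n^{\mathsf T}\boldsymbol\zeta},\qquad \|\mathbf g\|_\diamond=\sup_{\boldsymbol\zeta\in\Omega}\|\mathbf F(\boldsymbol\zeta,\mathbf g)\|_2,$$
$$\Omega=\{\boldsymbol\zeta\in\mathbb C^{2N}:\ \|\boldsymbol\zeta\|_2<4\kappa+1,\ \|\mathbf B\boldsymbol\zeta\|_\infty<3/4\}.$$
Then $\|\mathbf g\|_\diamond\le4\|\mathbf g\|_1$. For $\mathbf s\in\mathbb C^N$, write $\|\mathbf s\|_\diamond=\|(\mathbf s,\mathbf s^*)\|_\diamond\le8\|\mathbf s\|_1$.

**Lemma 2.** *Let Assumption 1 hold. Let $\mathcal S\subseteq\{\mathbf s:|s_n|\le S_n\ \forall n\}$ be a convex set on which (1) has a continuous solution obeying the bounds of Assumption 2. There is $r=r(\kappa,\beta)>0$ such that, for each $\mathbf s^\circ\in\mathcal S$ and each node $m$, some holomorphic function $G$ on $\{\mathbf h\in\mathbb C^{2N}:\|\mathbf h\|_\diamond<r\}$ satisfies $|G|\le2$ and*
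$$|v_m(\mathbf s)|=G\big(\mathbf s-\mathbf s^\circ,(\mathbf s-\mathbf s^\circ)^*\big)\qquad\text{for }\mathbf s\in\mathcal S,\ \|\mathbf s-\mathbf s^\circ\|_\diamond<r .$$
*Moreover, $|v_m|$ is $C$-Lipschitz on $\mathcal S$ for the $\ell_1$ norm.*

*Proof.* Given a solution of (2), put $\boldsymbol\zeta=\boldsymbol\Theta\mathbf B^{\mathsf T}(\mathbf g/\mathbf x)$. Then $\mathbf x=\mathbf 1+\mathbf B\boldsymbol\zeta$ and $\boldsymbol\zeta=\boldsymbol\Theta\mathbf F(\boldsymbol\zeta,\mathbf g)$. At $\mathbf s^\circ$ we have $\|\boldsymbol\zeta^\circ\|_2\le4\kappa$ and $\|\mathbf B\boldsymbol\zeta^\circ\|_\infty\le1/2$. So $\Omega$ contains the open ball of radius $1/4$ around $\boldsymbol\zeta^\circ$.

Let $\mathbf D=\mathrm{diag}(\mathbf g^\circ/(\mathbf x^\circ)^2)$, whose entries have absolute sum at most $8$. The matrix
$$\mathbf L=\mathbf I-\boldsymbol\Theta\,\partial_{\boldsymbol\zeta}\mathbf F(\boldsymbol\zeta^\circ,\mathbf g^\circ)=\mathbf I+\boldsymbol\Theta\mathbf B^{\mathsf T}\mathbf D\mathbf B$$
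has the inverse $\mathbf I-\boldsymbol\Theta\mathbf B^{\mathsf T}\mathbf D\mathbf J^{-1}\mathbf B$. Hence $\|\mathbf L^{-1}\|_2\le1+8\kappa\beta$. Consider the map
$$\boldsymbol\zeta\mapsto\boldsymbol\zeta-\mathbf L^{-1}\big(\boldsymbol\zeta-\boldsymbol\Theta\mathbf F(\boldsymbol\zeta,\mathbf g^\circ+\mathbf h)\big).$$
It moves $\boldsymbol\zeta^\circ$ by at most $C\|\mathbf h\|_\diamond$. Since $\mathbf F$ is linear in $\mathbf g$ and $\|\mathbf g^\circ\|_\diamond\le8$, Cauchy's estimates bound its derivative by $C(\|\boldsymbol\zeta-\boldsymbol\zeta^\circ\|_2+\|\mathbf h\|_\diamond)$ when $\|\boldsymbol\zeta-\boldsymbol\zeta^\circ\|_2\le1/8$.

Choose $r_1$, and then $r$, small enough. For $\|\mathbf h\|_\diamond<r$, the map is then a $1/2$-contraction of the closed ball of radius $r_1$ around $\boldsymbol\zeta^\circ$, and its fixed point $\boldsymbol\zeta(\mathbf h)$ lies within $r_1/2$ of the center. The fixed point is holomorphic in $\mathbf h$, as a uniform limit of the iterates.

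Along the segment from $\mathbf s^\circ$ to $\mathbf s$, the physical solution gives a continuous path of fixed points starting at $\boldsymbol\zeta^\circ$. While this path is in the ball, it equals $\boldsymbol\zeta(\mathbf h)$, so it cannot leave the ball. Put $\mathbf x=\mathbf 1+\mathbf B\boldsymbol\zeta(\mathbf h)$ and $G=\sqrt{x_m}\sqrt{x_{N+m}}$, with principal roots. The Lipschitz bound follows from Cauchy's estimate along segments. □

On $(\mathbb R^2)^N$, use the Euclidean norm $\|\mathbf t\|_S^2=\sum_nS_n|t_n|^2$ and the norm $\|\mathbf t\|_\infty=\max_n|t_n|$. Given real-linear maps $E_n:\mathbb R^2\to\mathbb C$ of norm at most $1$, put $(\mathbf E\mathbf t)_n=S_nE_nt_n$. Note that $\|\mathbf E\mathbf t\|_1\le\|\mathbf t\|_S\le\|\mathbf t\|_\infty$.

**Lemma 3.** *There is a finite orthogonal decomposition $(\mathbb R^2)^N=\bigoplus_{\ell\ge1}\mathcal V_\ell$, determined by $\mathbf K,\kappa,\{S_n\},\mathbf E$, such that $\dim\mathcal V_\ell\le C_2^\ell$ and, for $\mathbf t\in\mathcal V_\ell$,*
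$$\|\mathbf t\|_\infty\le C_2^\ell\|\mathbf t\|_S,\qquad \|\mathbf E\mathbf t\|_\diamond\le C_2(3/4)^\ell\|\mathbf t\|_S .$$

*Proof.* In the Hilbert sum of the tensor powers of $\mathbb C^{2N}$, let $\boldsymbol\varphi_n=\bigoplus_{q\ge0}2^{-q}\mathbf b_n^{\otimes(q+1)}$. Its norm is at most $2$. With $\mathbf g=(\mathbf E\mathbf t,(\mathbf E\mathbf t)^*)$, define the real-linear operator
$$\mathbf M\mathbf t=\sum_{n=1}^{2N}g_n\boldsymbol\varphi_n=\sum_{n=1}^NS_nM_nt_n,\qquad\text{where }\|M_n\|\le4 .$$
Its squared Hilbert–Schmidt norm is at most $32\sum_nS_n=32$. Its adjoint maps a unit vector to a vector with $\|\cdot\|_\infty\le4$.

Put $R=4\kappa+1$ and $\Lambda=4R$. Let $\mathcal V_1$ be spanned by the right singular vectors with singular value above $\Lambda^{-1}$. For $\ell\ge2$, let $\mathcal V_\ell$ be spanned by those with singular value in $(\Lambda^{-\ell},\Lambda^{1-\ell}]$. The Hilbert–Schmidt bound gives $\dim\mathcal V_\ell\le32\Lambda^{2\ell}$. Each $\mathbf t\in\mathcal V_\ell$ is the image under the adjoint of a vector of norm at most $\Lambda^\ell\|\mathbf t\|_S$. Hence $\|\mathbf t\|_\infty\le4\Lambda^\ell\|\mathbf t\|_S$.

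For $\boldsymbol\zeta\in\Omega$, expand
$$\mathbf F(\boldsymbol\zeta,\mathbf g)=\sum_{q\ge0}(-1)^q\sum_ng_n\mathbf b_n(\mathbf b_n^{\mathsf T}\boldsymbol\zeta)^q .$$
The $q$th term is a contraction of $\sum_ng_n\mathbf b_n^{\otimes(q+1)}$ with $\boldsymbol\zeta^{\otimes q}$, so its norm is at most $(2R)^q\|\mathbf M\mathbf t\|$. It is also at most $2(3/4)^q\|\mathbf t\|_S$. Use the first bound for $q<\ell$ and the second for $q\ge\ell$. For $\mathbf t\in\mathcal V_\ell$ and $\ell\ge2$, this gives
$$\|\mathbf E\mathbf t\|_\diamond\le\big(\Lambda2^{-\ell}+8(3/4)^\ell\big)\|\mathbf t\|_S .$$
For $\ell=1$, use $\|\mathbf E\mathbf t\|_\diamond\le8\|\mathbf t\|_S$. On $\ker\mathbf M$ the seminorm vanishes. Assign the kernel to an unused index so large that the other two bounds are trivial. □

**Lemma 4.** *For $n\ge1$, $h\in(0,1/2]$ and $x\in[0,1]$, there are real numbers $\gamma_0,\dots,\gamma_{2n}$ with $\sum_i|\gamma_i|\le(144/h)^n$ such that every $\phi(z)=\sum_q\phi_qz^q$ bounded by $2$ on the unit disc satisfies*
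$$\Big|\sum_{q\le n}\phi_qx^q-\sum_{i=0}^{2n}\gamma_i\,\phi\Big(\frac{ih}{2n}\Big)\Big|\le2(144h)^n .$$

*Proof.* Interpolate at the $2n+1$ nodes, discard the terms of degree above $n$, and evaluate at $x$. In the variable $z/h$, the absolute coefficients of all the Lagrange polynomials sum to at most
$$\sum_{i=0}^{2n}\frac{2^{2n}(2n)^{2n}}{i!\,(2n-i)!}=\frac{4^{2n}(2n)^{2n}}{(2n)!}\le144^n .$$
Returning to the variable $z$ multiplies the retained coefficients by at most $h^{-n}$. The rule is exact for polynomials of degree $2n$, and the Taylor remainder of that degree is at most $2h^{2n}$ on $[0,h]$. □

We now prove Lemma 1 for an arbitrary node $m$.

*Step 1: coordinates.* Let $\mathbb D$ be the closed unit disc of $\mathbb R^2$. John's theorem, applied in the affine hull of $\mathcal Y_n$, gives a point $o_n$ and a possibly singular map $E_n$ with
$$o_n+S_nE_n\mathbb D\subseteq\mathcal Y_n\subseteq o_n+2S_nE_n\mathbb D .$$
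Since $\mathcal Y_n$ lies in a disc of radius $S_n$, we have $\|E_n\|\le1$. Put $\bar{\mathbf u}=(1-a)\mathbf u^\circ+a\mathbf o$.

If $\|\mathbf t\|_\infty\le a$, then $\bar{\mathbf u}+\mathbf E\mathbf t\in(1-a)\mathbf u^\circ+a\mathcal Y$. Such a point lies in $\mathcal Y$ and meets the distance requirement on probes. Also, every $\mathbf u\in\mathcal Y$ equals $\bar{\mathbf u}+\mathbf E\mathbf t(\mathbf u)$, where the affine map $\mathbf t(\cdot)$ is defined by the pseudoinverses of the $E_n$ and satisfies $\|\mathbf t(\mathbf u)\|_\infty\le4$.

*Step 2: a ball of fixed radius.* Decompose $\mathbf t=\sum_\ell\mathbf t^{(\ell)}$ as in Lemma 3. Put $r_0=r/(7C_2)$ and
$$\mathbf t[z]=\sum_\ell z^\ell\mathbf t^{(\ell)},\qquad \mathcal B=\{\mathbf t:\ \|\mathbf t^{(\ell)}\|_S\le r_0\ \text{for all }\ell\}.$$
Take the function of Lemma 2 at $\mathbf s^\circ=\bar{\mathbf u}-\mathbf w$. Compose it with the complex-linear extension of $\mathbf t\mapsto(\mathbf E\mathbf t,(\mathbf E\mathbf t)^*)$, and call the result $G(\mathbf t)$. For $\mathbf t\in\mathcal B$ and $|z|\le8/7$, the image of $\mathbf t[z]$ has seminorm at most $C_2r_0\sum_{\ell\ge1}(6/7)^\ell<r$. Therefore
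$$G(\mathbf t[z])=\sum_{q\ge0}G_q(\mathbf t)z^q,\qquad |G_q(\mathbf t)|\le2(7/8)^q .$$
In particular, $G^{\le d}=\sum_{q\le d}G_q$ differs from $G$ by at most $14(7/8)^d$ on $\mathcal B$.

Give the coordinates of $\mathcal V_\ell$ weight $\ell$. Then $G^{\le d}$ is a combination of monomials of total weight at most $d$. With $x=1/(4C_2)$, the number $D_0$ of these monomials satisfies
$$D_0\le x^{-d}\prod_{\ell\ge1}(1-x^\ell)^{-C_2^\ell}\le2(4C_2)^d .$$
Choose $\mathbf t_1,\dots,\mathbf t_{D_0}\in\mathcal B$ to maximize the absolute Vandermonde determinant of these monomials. By Cramer's rule, the associated real Lagrange polynomials satisfy $|L_\nu|\le1$ on $\mathcal B$. Moreover, $G^{\le d}=\sum_\nu G^{\le d}(\mathbf t_\nu)L_\nu$.

Let $h=c_2a$, and take as probes the $(2d+1)D_0$ points
$$\mathbf p_{\nu i}=\bar{\mathbf u}+\mathbf E\,\mathbf t_\nu[ih/(2d)],\qquad 0\le i\le2d .$$
Choose $c_2$ so small that $r_0\sum_{\ell\ge1}(C_2h)^\ell\le a$ and $576\,C_2h\le1/2$. By Lemma 3 and Step 1, the first condition makes the probes admissible. At the probes, $G$ therefore takes the physical values $\rho_m(\mathbf p_{\nu i})$.

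Apply Lemma 4 to each function $z\mapsto G(\mathbf t_\nu[z])$, with $n=d$ and evaluation point $1$. For all $\mathbf t\in\mathcal B$, this yields
$$\Big|G(\mathbf t)-\sum_{\nu,i}L_\nu(\mathbf t)\gamma_i\,\rho_m(\mathbf p_{\nu i})\Big|\le14(7/8)^d+2D_0(144h)^d\le18(7/8)^d . \tag{10}$$
The weights in (10) have absolute sum at most $(C/a)^d$.

*Step 3: all of $\mathcal Y$.* For $\mathbf u\in\mathcal Y$, let $\phi(\tau)=\rho_m(\bar{\mathbf u}+\tau(\mathbf u-\bar{\mathbf u}))$ on $[0,1]$. Since $\|\mathbf u-\bar{\mathbf u}\|_\diamond\le16$, Lemma 2 extends $\phi$ to a disc of radius $r/16$ around each point of $[0,1]$. These extensions agree by the identity theorem. So $\phi$ is holomorphic and bounded by $2$ on the $r/16$-neighborhood $\mathcal D$ of $[0,1]$. For $0\le\tau\le\tau_0:=\min\{1,r_0/4\}$, we have $\tau\mathbf t(\mathbf u)\in\mathcal B$ and $\phi(\tau)=G(\tau\mathbf t(\mathbf u))$.

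Let $\chi$ map the open unit disc conformally onto $\mathcal D$, with $\chi(0)=0$ and $\chi'(0)>0$. By symmetry, $\chi$ is real and increasing on $(-1,1)$. Put $x_1=\chi^{-1}(1)\in(0,1)$, and fix $h_1\in(0,1/288]$ with $\chi(h_1)\le\tau_0$. Apply Lemma 4 to $\phi\circ\chi$, with parameters $n,h_1,x_1$. It expresses $\phi(1)$ as a combination of values of $\phi$ on $[0,\tau_0]$, with weights of absolute sum at most $(144/h_1)^n$. The error is at most $2^{1-n}+2x_1^{n+1}/(1-x_1)$.

Substitute (10) for each of these values. Take $n=\lceil c_3d\rceil$, where $(144/h_1)^{c_3}=15/14$. The substitution adds an error of at most $C(15/16)^d$, which proves (4). The resulting weights are real polynomials in $\mathbf u$, with absolute sum at most $(C/a)^d$. Neither they nor the probes depend on $m$, $\mathbf w$ or $\boldsymbol\Theta$. ∎

### B. Proof of Theorem 1

Assumptions 2–3 give $\varepsilon^k\le3$. If $d=0$, then $\ln(1/\eta)\le C\ln(1/a)$, and (7) is trivial. So let $d\ge1$. By (5), both $D$ and $\sum_i|\lambda_i|$ are at most $\eta^{-1/4}$. Hence $D/T\le\eta^{1/4}$. Also, $T\sigma\le2\sqrt\eta$.

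Consider an epoch starting at $k_0$. Let $k_0\le k<k_0+2T$, and let $\mathbf u\in\mathcal Y^{k_0}$ and $\mathbf u'\in\mathcal U$ satisfy $\|\mathbf u-\mathbf u'\|_1\le2T\sigma$. Lemma 2 and Assumption 4 give
$$\|\boldsymbol\rho^{k_0}(\mathbf u)-\boldsymbol\rho^k(\mathbf u')\|_\infty\le C\sqrt\eta .$$
In particular, each reading $\mathbf y_i$ is within $C\sqrt\eta$ of $\boldsymbol\rho^{k_0}(\mathbf p_i)$. By Lemma 1, for a sufficiently large $C_0$,
$$\|\hat{\boldsymbol\rho}(\mathbf u)-\boldsymbol\rho^k(\mathbf u')\|_\infty\le\delta,\qquad \big|f^{k_0}(\mathbf u,\hat{\boldsymbol\rho}(\mathbf u))-f^k(\mathbf u',\boldsymbol\rho^k(\mathbf u'))\big|\le2\delta . \tag{11}$$

Now let $k$ belong to the next epoch. Take for $\mathbf u'$ a global minimizer of $(\mathrm{OPF}^k)$, and for $\mathbf u$ a nearest point of $\mathcal Y^{k_0}$. By (11), $\mathbf u$ is feasible for (6), with cost at most $f^k_{\rm opt}+2\delta$. Hence $\mathbf u^+$ exists by compactness, and its cost obeys the same bound.

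If $k$ is not a probing time, then $\|\mathbf u^k-\mathbf u^+\|_1\le2T\sigma$. A second use of (11) gives $\varepsilon^k\le4\delta$. At a probing time, the setpoint is within $2a+2T\sigma$ of the one that would have been held, which adds at most $C(a+\sqrt\eta)$.

Finally, $\ln(C_1/a)\le C\ln(1/a)$ implies $\delta\le C\eta^{c/\ln(1/a)}$. This proves (7). Statement (i) follows by substitution, and (ii) follows by averaging over each epoch. ∎

### C. Proof of Theorem 2

All constants in this proof are absolute. In Steps 1–3, loads are placed only at nodes $1,\dots,d+1$. Write $\rho(Q,\mathbf w)$ for the magnitude at node $N$, and put $g(Q,\mathbf w)=\rho(Q,\mathbf w)-\rho_0(Q)$. Let $\boldsymbol\Phi(\mathbf w)\in\mathbb R^{d+1}$ list the Taylor coefficients of $g(\cdot,\mathbf w)$ at $Q_0$ of orders $0,\dots,d-1$, followed by $g(-Q_0,\mathbf w)$.

*Step 1: $\boldsymbol\Phi'(\mathbf 0)$ has a right inverse of norm at most $C^d$.* At $\mathbf w=\mathbf 0$, put $\omega(Q)=v_N-1$. Then $v_n=1+\omega/\pi_n$, $|\omega|\le1/4$, and $\Im\omega=-Q/7$. Linearizing the last row of (1) in $\mathbf w$ gives
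$$\dot v_N+\frac{\omega}{v_N^*}\,\dot v_N^*=-\frac17\Gamma(\omega)^*,\qquad \Gamma(z)=\sum_{n=1}^{d+1}\frac{w_n}{z+\pi_n}.$$
Since $|\omega/v_N^*|\le1/3$, the variation $\dot v_N$ is an invertible real-linear function of $\Gamma(\omega)$. The part of $g$ that is linear in $\mathbf w$ therefore equals $\Re\{\psi(Q)\Gamma(\omega(Q))\}$. Here $\psi$ is complex-valued, analytic, nowhere zero, and independent of $d$.

Let $\Pi(z)=\prod_{n\le d+1}(z+\pi_n)$ and $\omega_\pm=\omega(\pm Q_0)$. The formula for $\Im\omega$ shows that $\omega_+\ne\omega_-$ and $\omega'(Q_0)\ne0$. So $\omega$ has a holomorphic inverse $Q(z)$ on a fixed disc around $\omega_+$. Shrink the disc so that $\psi(Q(z))$ is holomorphic and bounded away from zero on it.

Given $\boldsymbol\alpha=(\alpha_0,\dots,\alpha_d)\in\mathbb R^{d+1}$, let $A_0$ be the Taylor polynomial of degree $d-1$ at $\omega_+$ of
$$\frac{\Pi(z)}{\psi(Q(z))}\sum_{q<d}\alpha_q\,(Q(z)-Q_0)^q .$$
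Add a multiple of $(z-\omega_+)^d$ to obtain a polynomial $A$ with $\psi(-Q_0)A(\omega_-)=\alpha_d\Pi(\omega_-)$. By Cauchy's estimates, the coefficients of $A_0$ are at most $C^d\|\boldsymbol\alpha\|_\infty$. Since $|\omega_+-\omega_-|$ is a fixed positive number, the same holds for $A$.

Partial fractions give $A/\Pi=\Gamma$ for the loads $w_n=A(-\pi_n)/\Pi'(-\pi_n)$, where
$$|\Pi'(-\pi_n)|=\frac{(n-1)!\,(d+1-n)!}{(d+1)^d}\ge18^{-d}.$$
This defines a real-linear map $\mathbf w=\mathbf W\boldsymbol\alpha$ with $\boldsymbol\Phi'(\mathbf 0)\mathbf W=\mathbf I$ and $\|\mathbf W\boldsymbol\alpha\|_1\le C^d\|\boldsymbol\alpha\|_\infty$.

*Step 2: the nonlinear equations.* By (3), Lemma 2 applies on the whole set $\{|s_n|\le S_n\}$. So $g$ extends holomorphically in $(Q,\mathbf w,\mathbf w^*)$, with $|g|\le4$, to $\ell_1$-neighborhoods of $(\pm Q_0,\mathbf 0,\mathbf 0)$ of fixed radius. Cauchy's estimates bound the second derivative of $\boldsymbol\Phi$ by $C^d$.

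Let $\Delta=c_4^d$, with $c_4$ small. On the cube $\|\boldsymbol\alpha\|_\infty\le2\Delta$, the derivative of $\boldsymbol\alpha\mapsto\boldsymbol\Phi(\mathbf W\boldsymbol\alpha)$ is then within $1/2$ of the identity. On this cube, the loads also respect their ratings and satisfy $|g|\le10^{-3}$ for all $Q$. Since $1.048<\rho_0(0.8)<1.049$, the setpoint $Q=0.8$ stays feasible.

The contraction principle now gives loads $\mathbf w(\tau,b)$, for $|\tau|,|b|\le\Delta$, with
$$\boldsymbol\Phi(\mathbf w(\tau,b))=(\tau,0,\dots,0,b),\qquad \mathbf w(0,0)=\mathbf 0 .$$
These loads are $C^d$-Lipschitz in $(\tau,b)$. By Lemma 2, $\rho(Q,\mathbf w(\tau,b))$ is $C_3^d$-Lipschitz in $(\tau,b)$, uniformly in $Q$. Bounding the Taylor remainder in $Q$ gives, for $|Q-Q_0|\le c$,
$$|g(Q,\mathbf w(\tau,b))-\tau|\le(C|Q-Q_0|)^d,\qquad g(-Q_0,\mathbf w(\tau,b))=b . \tag{12}$$

*Step 3: two indistinguishable runs.* Set $\theta=c_5\Delta\le0.1$, where $c_5$ is so small that changing $Q$ by $3\theta$ changes $\rho$ by at most $\Delta$. Set $\epsilon=c_6\min\{\Delta,\eta^{1/d}\}$, where $c_6$ is chosen last.

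In the first run, the loads are zero and the readings are exact. The optimum is $Q_0$. If $\limsup\varepsilon^k\ge\epsilon$, then (9) holds. Otherwise $\varepsilon^k\le\epsilon$ for all $k\ge k_0$, for some $k_0$. By (8), the bound on the violation gives $|Q^k|\ge Q_0-C\epsilon$. The bound on the cost gives
$$-Q_0+2\theta-C\epsilon\le Q^k\le Q_0+C\epsilon .$$
For small $c_6$, we have $C\epsilon\le\theta/2$, and therefore $|Q^k-Q_0|\le C\epsilon$ for $k\ge k_0$. At these setpoints, the remainder in (12) is at most $\mu=(C\epsilon)^d$. Decrease $c_6$ so that $\mu\le\Delta$ and $C_3^d\mu\le\eta/8$, where $C_3\ge1$.

In the second run, use the loads $\mathbf w(\tau^k,b^k)$, with $\tau^k=b^k=0$ for $k<k_0$. From time $k_0$ on, let $b^k$ decrease to $-\Delta$ in steps of at most $\sigma/(2C_3^d)$, and then remain there. Let $Q^k$ still denote the setpoints of the first run, and distinguish two cases.

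- If $\sigma\ge e$, then (12) and the intermediate value theorem give $\tau^k\in[-\mu,\mu]$ with $g(Q^k,\mathbf w(\tau^k,b^k))=0$. Use exact readings. The drift is at most $2C_3^d\mu+\sigma/2\le\sigma$.
- If $e>\sigma$, take $\tau^k=0$ and report $\rho_0(Q^k)$. The drift is at most $\sigma/2$, and the measurement error is at most $\mu\le e$.

By induction, the controller receives the same readings and applies the same setpoints as in the first run.

Once $b^k=-\Delta$, the magnitude at $-Q_0$ is $1.05-\Delta$. Hence $-Q_0+3\theta$ is feasible, and it costs $\frac12(Q_0-2\theta)^2$. The controller pays at least $\frac12(Q_0-3\theta/2)^2$. The gap is at least $c\theta$, which exceeds $\epsilon$ for small $c_6$. This proves (9).

*Step 4: the average error.* Compare zero loads with an additional real injection $c_7\eta$ at node $N$. For small $c_7$, the rating and feasibility are preserved, and (8) shows that the magnitude rises by between $c\eta$ and $\eta/2$ at every $Q$. With the injection, a violation below a small multiple of $\eta$ requires $|Q|\ge Q_0+c\eta$. Without it, such a setpoint has excess cost at least $c\eta$. So every setpoint has error at least $c\eta$ under one of the two loads.

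If $\sigma\ge e$, choose the worse load at each step. If $e>\sigma$, always report $\rho_0(Q^k)$. The setpoints are then the same under both constant loads, and one of these loads gives an average error of at least $c\eta/2$. ∎

### D. Proof of Proposition 1

Connect a hub, node $1$, to the slack bus by a resistance $1/8$. Connect $n$ leaves to the hub, each by a resistance $n/8$. Rate the hub at $1/2$ and each leaf at $1/(2n)$, so that (3) holds. Leaf $i$ has setpoint $\mathrm jQ_i$ and load $\mathrm jW_i$, with $|Q_i|,|W_i|\le1/(4n)$. The cost is zero. Only the hub is monitored, with limits $1-2^{-14}$ and $1.05$. The setpoint $Q_i=W_i$ is feasible, since it gives $\mathbf v=\mathbf 1$.

The losses in the leaf lines satisfy $P_{\rm loss}\ge\frac n{16}\sum_i(Q_i-W_i)^2$. The power balance at the hub reads $|v_1|^2=\Re v_1-P_{\rm loss}/8$, which implies $|v_1|\le1-P_{\rm loss}/8$. Suppose that $(W_i)$ is a vertex of its cube, and that the signs of $Q_i$ and $W_i$ differ in at least $n/4$ places, with zero counted as positive. Then $|v_1|\le1-2^{-13}$, and the error is at least $2^{-14}$.

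Round every reading to a grid of mesh $e$. Divide time into phases of $2T_0$ steps, where $T_0=\lceil1/\sigma\rceil$. Given the past, the controller can produce at most $2T_0(2+1/e)^{2T_0}$ different setpoints during a phase. By Hoeffding's inequality, each of them differs in fewer than $n/4$ signs from at most a fraction $\exp(-n/8)$ of the vertices. For $n$ large, some vertex therefore differs from all of them in at least $n/4$ signs.

Move the loads linearly to that vertex during the first half of the phase, and hold them during the second half. Each step changes $s_i$ by at most $\sigma S_i$. By the contraction property under (3), it changes the voltages by at most $3\sigma/8$. The error is at least $2^{-14}$ during half of every phase. ∎

### E. Choice of the matrix K

Consider a shunt-free network with slack voltage $1$ and line impedances $z_l=r_l+\mathrm jx_l$, where $r_l,x_l\ge0$. Fix a spanning tree and bounds $\bar z_l\ge r_l+x_l$ on its lines. Let $K_{mn}$ be twice the sum of $\bar z_l$ over the lines shared by the tree paths from the slack bus to $m$ and to $n$.

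For nodal currents $\mathbf i$, let $I_l$ be the actual line currents, and let $I_l'$ be the currents obtained by routing $\mathbf i$ on the tree. Tellegen's theorem gives
$$\mathbf i^{\mathsf H}\mathbf Z\mathbf i=\sum_lz_l|I_l|^2=\sum_lz_lI_l(I_l')^* .$$
The first equality shows that $\mathbf R,\mathbf X\succeq0$. With $\Sigma=\mathbf i^{\mathsf H}(\mathbf R+\mathbf X)\mathbf i$, the second equality and Cauchy–Schwarz give
$$\Sigma\le\sqrt2\,|\mathbf i^{\mathsf H}\mathbf Z\mathbf i|\le(\Sigma\cdot\mathbf i^{\mathsf H}\mathbf K\mathbf i)^{1/2}.$$
Hence $\mathbf R+\mathbf X\preceq\mathbf K$.
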